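# A SHORT PROOF OF THE FRONT-TRACKING SENSITIVITY FORMULAS FOR RIEMANN PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gugat, Herty, Klar and Leugering computed the one-sided derivatives of a terminal cost $\int g(y(x,T))\,dx$ with respect to increasing Riemann data, for a scalar conservation law with piecewise linear flux and a solution with at least two fronts. We give a short proof of their theorem. By Osher's formula the solution selects the lowest of finitely many straight lines, and only two of these lines depend on the data. This gives the increment of the cost exactly. It also shows that the quadratic error bound in the original statement can fail for $g\in C^1$. We determine exactly when the bound holds; a Lipschitz continuous $g'$ is sufficient.

**Mathematics Subject Classification.** 35L65, 49K40.

**Keywords and phrases.** Sensitivity calculus, front-tracking, Riemann problem, Osher's formula.

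## 1. INTRODUCTION

Descent methods for the control of traffic, water or gas flow need derivatives of a cost functional along solutions with shocks. In the Front-Tracking method [4, 7] the flux is piecewise linear and the solution is assembled from Riemann problems. The basic question is then how the cost reacts to a change of the two Riemann states.

Gugat, Herty, Klar and Leugering answered this question in [6, Thm. 3.2], without a convexity assumption on the flux. Their proof, the only one known to us, occupies Sections 5–8 of that paper. It classifies the changes in the vertices of the convex envelope of the flux, lists the perturbed solution in eight cases, expands the state in $L^1$, and integrates case by case.

We use the formula of Osher [9], which expresses the solution as a minimizer. The perturbed envelope is never constructed and the state is never expanded. When the left state varies, the solution either gains one weak front of constant speed or consists of the new state followed by a *fixed* step function. In the second case only the point of transition moves, and its displacement solves one linear equation. The different shift terms in [6] come from the two one-sided limits of that step function. The right state follows by reflection.

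The splitting of a variation into a change of values and a shift of shocks is classical; see Bressan and Marson [3], Ulbrich [10] and, for generalized Riemann problems with smooth flux, Breitkopf and Ulbrich [2]. Bianchini and Modena [1] study how convex envelopes depend on the interval. Esteve-Yagüe and Zuazua [5] differentiate solutions of Hamilton–Jacobi equations with respect to the initial data. We need none of these results. The only result quoted without proof is Dafermos' solution of the Riemann problem, which is also the starting point of [6].

Section 2 recalls that solution and derives Osher's formula from it. Section 3 states the theorem and compares it with the statement in [6]. Section 4 separates the two states, Section 5 treats the left one, and Section 6 completes the proof. Section 7 contains two examples on the hypotheses, and Section 8 a summary.

## 2. THE RIEMANN PROBLEM

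Let $f$ be continuous and piecewise linear on $[m,M]$. The finitely many points where its slope changes are called *corners*. For a function $\varphi$ and $p\ne q$ we write
$$\varphi[p,q]=\frac{\varphi(q)-\varphi(p)}{q-p}.$$
For $m<u_l<u_r<M$ consider
$$y_t+f(y)_x=0,\qquad y(x,0)=\begin{cases}u_l,&x\le 0,\\ u_r,&x>0.\end{cases}\tag{1}$$
Let $f_*$ be the lower convex envelope of $f$ on $[u_l,u_r]$. It is piecewise linear and agrees with $f$ at its vertices
$$u_l=y_0<y_1<\dots<y_k<y_{k+1}=u_r.$$
Its slopes $\sigma_i=f[y_{i-1},y_i]$, $1\le i\le k+1$, increase strictly. Put $\sigma_0=-\infty$ and $\sigma_{k+2}=\infty$.

**Lemma 2.1** (Dafermos [4]). *The entropy solution of* (1)*, in the sense of* [8]*, equals $y_i$ for $\sigma_i<x/t<\sigma_{i+1}$, $i=0,\dots,k+1$.*

Fix $T>0$. Statements about the values of a solution at time $T$ always exclude its finitely many jump points. With each state $u$ we associate the line
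$$L_u(x)=Tf(u)-ux.$$
Two such lines are compared by the identity
$$L_p(x)-L_q(x)=(q-p)\,\bigl(x-Tf[p,q]\bigr).\tag{2}$$
Thus they cross at $Tf[p,q]$. The smaller state has the lower line to the left of this point, and the larger state has the lower line to the right.

**Lemma 2.2** (Osher's formula [9]). *The value $y(x,T)$ is the unique minimizer of $u\mapsto L_u(x)$ on $[u_l,u_r]$. It is $u_l$, $u_r$ or a corner of $f$.*

*Proof.* If $\sigma_i<x/T<\sigma_{i+1}$, then $Tf_*(u)-ux$ decreases strictly for $u\le y_i$ and increases strictly for $u\ge y_i$. Since $f\ge f_*$ with equality at $y_i$, the first claim follows. A unique minimizer cannot lie in the interior of an interval on which $f$ is linear. □

## 3. MAIN RESULT: EXPANSION OF THE OBJECTIVE FUNCTION

Let $x_1<0<x_2$, $J=[x_1,x_2]$ and $g\in C^1(\mathbb R)$. For small $\delta=(\delta_1,\delta_2)$ let $y^\delta$ be the solution of (1) with the states $u_l+\delta_1$ and $u_r+\delta_2$. The objective function is
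$$h(\delta)=\int_J g\bigl(y^\delta(x,T)\bigr)\,dx .$$
We denote Lebesgue measure by $\mu$. The right and left limits of the characteristic function $\chi_J$ are
$$\chi_+=\chi_{[x_1,x_2)},\qquad \chi_-=\chi_{(x_1,x_2]}.$$

**Definition 3.1.** Let $D_l=f[u_l,y_1]$ and $D_r=f[y_k,u_r]$ be the speeds of the first and the last front. Since $f\ge f_*$, we have $f'_+(u_l)\ge D_l$ and $f'_-(u_r)\le D_r$.

If $f'_+(u_l)>D_l$, let $\bar u_l$ be the smallest point of $(u_l,y_1]$ at which $f=f_*$. Otherwise let $\bar u_l=y_1$.

If $f'_-(u_r)<D_r$, let $\bar u_r$ be the largest point of $[y_k,u_r)$ at which $f=f_*$. Otherwise let $\bar u_r=y_k$.

**Theorem 3.2.** *Let $m<u_l<u_r<M$, $k\ge1$ and $g\in C^1(\mathbb R)$. Then $h$ has the following one-sided partial derivatives at $0$.*

**Left state.** *If $f'_-(u_l)\ge D_l$, then*
$$\partial_{\delta_1-}h(0)=g'(u_l)\,\mu\bigl(J\cap(-\infty,TD_l]\bigr)-T\,g[u_l,y_1]\,\bigl(D_l-f'_-(u_l)\bigr)\,\chi_+(TD_l).\tag{3}$$
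*If $f'_-(u_l)<D_l$, then*
$$\partial_{\delta_1-}h(0)=g'(u_l)\,\mu\bigl(J\cap(-\infty,Tf'_-(u_l)]\bigr).\tag{4}$$
*In all cases*
$$\partial_{\delta_1+}h(0)=g'(u_l)\,\mu\bigl(J\cap(-\infty,TD_l]\bigr)-T\,g[u_l,\bar u_l]\,\bigl(D_l-f'_+(u_l)\bigr)\,\chi_-(TD_l).\tag{5}$$

**Right state.** *If $f'_+(u_r)\le D_r$, then*
$$\partial_{\delta_2+}h(0)=g'(u_r)\,\mu\bigl(J\cap[TD_r,\infty)\bigr)+T\,g[y_k,u_r]\,\bigl(D_r-f'_+(u_r)\bigr)\,\chi_-(TD_r).\tag{6}$$
*If $f'_+(u_r)>D_r$, then*
$$\partial_{\delta_2+}h(0)=g'(u_r)\,\mu\bigl(J\cap[Tf'_+(u_r),\infty)\bigr).\tag{7}$$
*In all cases*
$$\partial_{\delta_2-}h(0)=g'(u_r)\,\mu\bigl(J\cap[TD_r,\infty)\bigr)+T\,g[\bar u_r,u_r]\,\bigl(D_r-f'_-(u_r)\bigr)\,\chi_+(TD_r).\tag{8}$$

**Expansion.** *Select the derivatives that correspond to the signs of $\delta_1$ and $\delta_2$. Let $\mu_l$ and $\mu_r$ be the lengths that multiply $g'(u_l)$ and $g'(u_r)$ in the selected formulas, and put*
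$$R_l(\delta_1)=\mu_l\,\bigl(g(u_l+\delta_1)-g(u_l)-g'(u_l)\delta_1\bigr),$$
$$R_r(\delta_2)=\mu_r\,\bigl(g(u_r+\delta_2)-g(u_r)-g'(u_r)\delta_2\bigr).$$
*Then*
$$h(\delta)=h(0)+\delta_1\,\partial_{\delta_1\pm}h(0)+\delta_2\,\partial_{\delta_2\pm}h(0)+R_l(\delta_1)+R_r(\delta_2)+O(\|\delta\|^2).\tag{9}$$
*In particular, the error of the first-order expansion is always $o(\|\delta\|)$. It is $O(\|\delta\|^2)$ if and only if $R_l(\delta_1)=O(\delta_1^2)$ and $R_r(\delta_2)=O(\delta_2^2)$. This holds whenever $g'$ is Lipschitz continuous near $u_l$ and $u_r$.*

**Remark 3.3.** Formulas (3), (4), (6) and (7) are (11), (12), (17) and (18) of [6]. By Definition 3.1, formula (5) combines (13) and (14) of [6], and (8) combines (15) and (16).

In [6] the error $O(\|\delta\|^2)$ is asserted for every compactly supported $g\in C^1$. Section 7.1 shows that this needs the correction made in (9). Theorem 3.2 gives the quadratic bound in every case in which it is true.

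## 4. SEPARATION OF THE TWO STATES

The intermediate state $y_1$ keeps the two perturbations apart. This is the only place where $k\ge 1$ is used.

**Lemma 4.1.** *If $k\ge1$ and $\delta$ is sufficiently small, then*
$$h(\delta)+h(0)=h(\delta_1,0)+h(0,\delta_2).$$

*Proof.* Choose $x_0$ with $y(x_0,T)=y_1$, and note that $u_l<y_1<u_r$. By Lemma 2.2 we have $L_u(x_0)>L_{y_1}(x_0)$ for $u=u_l$ and $u=u_r$. By continuity this holds for all $u$ within some small distance $\varepsilon$ of these points. By (2), the inequality persists on $x\ge x_0$ for the states near $u_l$, and on $x\le x_0$ for the states near $u_r$.

Let $|\delta_1|,|\delta_2|\le\varepsilon$. For $x\ge x_0$, the value $y^\delta(x,T)$ is then the minimizer over $[u_l+\varepsilon,u_r+\delta_2]$, so it does not depend on $\delta_1$. In the same way it does not depend on $\delta_2$ for $x\le x_0$. Splitting the integral at $x_0$ shows that $h$ is a function of $\delta_1$ plus a function of $\delta_2$. □

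## 5. VARIATION OF THE LEFT STATE

Let $\delta=(\delta_1,0)$ with $\delta_1\ne0$ small, and put
$$a=u_l+\delta_1,\qquad c=f[u_l,a].$$
Then $c=f'_-(u_l)$ for $\delta_1<0$, and $c=f'_+(u_l)\ge D_l$ for $\delta_1>0$. The next lemma gives the increment of $h$ without an error term.

**Lemma 5.1.** *Let $|\delta_1|$ be sufficiently small. If $c<D_l$, then*
$$h(\delta)-h(0)=\bigl(g(a)-g(u_l)\bigr)\,\mu\bigl(J\cap(-\infty,Tc]\bigr).\tag{10}$$
*If $c\ge D_l$, then*
$$h(\delta)-h(0)=\bigl(g(a)-g(u_l)\bigr)\,\mu\bigl(J\cap(-\infty,TD_l]\bigr)-\delta_1T\,g[a,v]\,(D_l-c)\,\chi(TD_l),\tag{11}$$
*where $(v,\chi)=(y_1,\chi_+)$ for $\delta_1<0$ and $(v,\chi)=(\bar u_l,\chi_-)$ for $\delta_1>0$.*

*Proof.* Let $W$ consist of $u_r$ and the corners of $f$ in $(u_l,u_r)$. Take $|\delta_1|$ so small that $a<\min W$ and $f$ is linear between $a$ and $u_l$. By Lemma 2.2, the only possible values of $y^\delta(\cdot,T)$ are $a$, the elements of $W$ and, if $\delta_1<0$, the state $u_l$.

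**Case $c<D_l$: a new front appears.** Here $a<u_l$. For $x<Tc$ we have $y(x,T)=u_l$ and $L_a(x)<L_{u_l}(x)$, hence $y^\delta(x,T)=a$. For $x>Tc$ we have $L_a(x)>L_{u_l}(x)$. The minimizer $y^\delta(x,T)$ then lies in $[u_l,u_r]$ and so equals $y(x,T)$. This proves (10).

**Case $c\ge D_l$: the first front is shifted.** The value $u_l$ does not occur in $y^\delta$. Indeed, for $\delta_1<0$, comparison with $a$ and with $y_1$ in (2) would require $Tc<x<TD_l$.

Let $w(x)$ be the smallest minimizer of $L_u(x)$ over $u\in W$. This step function does not depend on $\delta_1$. By (2), the line $L_a$ crosses $\min_{u\in W}L_u$ exactly once, at
$$s=T\min_{u\in W}f[a,u],$$
and therefore
$$y^\delta(x,T)=\begin{cases}a,&x<s,\\ w(x),&x>s.\end{cases}\tag{12}$$
The same representation, with $u_l$ in place of $a$, holds for $y$. By Lemma 2.1 its transition point is $s_0=TD_l$, and $w(s_0+)=y_1$. Integrating both representations gives, with an oriented integral,
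$$h(\delta)-h(0)=\bigl(g(a)-g(u_l)\bigr)\,\mu\bigl(J\cap(-\infty,s_0]\bigr)+\int_{s_0}^{s}\bigl(g(a)-g(w(x))\bigr)\chi_J(x)\,dx.\tag{13}$$

As $\delta_1\to0$ we have $s\to s_0$. For small $|\delta_1|$, the step functions $w$ and $\chi_J$ are therefore constant strictly between $s_0$ and $s$. Let $z$ be this value of $w$, with $z=w(s_0)$ if $s=s_0$. By continuity, $L_z=\min_{u\in W}L_u$ at both $s$ and $s_0$. Hence
$$L_a(s)=L_z(s),\qquad L_{u_l}(s_0)=L_z(s_0).$$
Subtracting these equations and using $f(a)-f(u_l)=c\,\delta_1$, we obtain
$$(z-a)(s-s_0)=\delta_1T\,(D_l-c).\tag{14}$$
If $c=D_l$, then $s=s_0$ and (13) is (11). Let $c>D_l$. By (14), the integral in (13) equals $-\delta_1T\,g[a,z]\,(D_l-c)$ times the value of $\chi_J$ between $s_0$ and $s$. Also, $s-s_0$ and $\delta_1$ have opposite signs, because $z>a$.

For $\delta_1<0$, the value of $\chi_J$ is thus $\chi_+(s_0)$, and $z=w(s_0+)=y_1$.

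For $\delta_1>0$, it is $\chi_-(s_0)$, and $z=w(s_0-)$. By (2), the minimizers over $W$ at $s_0$ are the $u\in W$ with $f[u_l,u]=D_l$, and just to the left of $s_0$ the smallest of them has the lowest line. By definition, $\bar u_l$ is the smallest $u>u_l$ with $f[u_l,u]=D_l$. Moreover $\bar u_l\in W$: either $\bar u_l=y_1$, or $f_*$ is linear near $\bar u_l$ while $f-f_*\ge0$ vanishes at $\bar u_l$ and is positive just to its left, so that $\bar u_l$ is a corner. Hence $z=\bar u_l$. □

## 6. PROOF OF THEOREM 3.2

The point $v$ in (11) differs from $u_l$ and depends only on the sign of $\delta_1$. Thus $a\mapsto g[a,v]$ is continuously differentiable near $u_l$, and $g[a,v]=g[u_l,v]+O(|\delta_1|)$. Lemma 5.1 now yields (3)–(5) and
$$h(\delta_1,0)-h(0)=\delta_1\,\partial_{\delta_1\pm}h(0)+R_l(\delta_1)+O(\delta_1^2).\tag{15}$$

For the right state, consider the reflected problem
$$\tilde f(u)=f(-u),\qquad \tilde g(u)=g(-u),\qquad \tilde J=-J,\qquad(\tilde u_l,\tilde u_r)=(-u_r,-u_l).$$
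Its lines satisfy $\tilde L_{-u}(-x)=L_u(x)$, so Lemma 2.2 gives $h(0,\delta_2)=\tilde h(-\delta_2,0)$. The quantities $y_1$, $\bar u_l$, $D_l$, $f'_\pm(u_l)$ of the reflected problem are $-y_k$, $-\bar u_r$, $-D_r$, $-f'_\mp(u_r)$. Derivatives and difference quotients of $g$ change sign, and $\tilde\chi_\pm(-x)=\chi_\mp(x)$. Since $\partial_{\delta_2\pm}h(0)=-\partial_{\delta_1\mp}\tilde h(0)$, formulas (3)–(5) become (6)–(8), and (15) becomes
$$h(0,\delta_2)-h(0)=\delta_2\,\partial_{\delta_2\pm}h(0)+R_r(\delta_2)+O(\delta_2^2).\tag{16}$$

By Lemma 4.1, the sum of (15) and (16) is (9). The error bounds follow from (9) and Taylor's formula for $g$. The conditions on $R_l$ and $R_r$ are necessary for the quadratic bound by (15) and (16). □

## 7. EXAMPLES

In both examples $[m,M]=[-2,2]$, $u_l=-1$, $u_r=1$ and $T=1$. We write $a=-1+\delta_1$ and $b=1+\delta_2$.

### 7.1. A continuously differentiable cost without quadratic error

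Let $f(u)=|u|$ and $J=[-2,2]$, so that $k=1$. For all small $\delta$ the solution takes the values $a$, $0$, $b$, with jumps at $x=\pm1$. Hence
$$h(\delta)=g(a)+2g(0)+g(b).$$
Choose a compactly supported $g\in C^1$ with $g(u)=|u+1|^{3/2}$ near $-1$. Then $h(\delta_1,0)-h(0)=|\delta_1|^{3/2}$, while $\partial_{\delta_1\pm}h(0)=0$. So the term $R_l$ cannot be omitted from (9).

### 7.2. A single front

Lemma 5.1 and the reflection do not use $k\ge1$. Formulas (3)–(8) therefore remain valid for $k=0$, where $y_1=u_r$ and $y_k=u_l$. Remark 3.3 of [6] asserts that the joint expansion also carries over to this case, but that can fail.

Let $f(u)=u-|u|$, $J=[-1,1]$ and $g(u)=u$ on $[-2,2]$. The solution is a single shock, located at $-2a/(b-a)$ at time $1$. For small $\delta$,
$$h(\delta)=2a+\max\{a+b,0\}=h(0)+2\delta_1+\max\{\delta_1+\delta_2,0\}.$$
Thus $\partial_{\delta_1+}h(0)=3$ and $\partial_{\delta_2-}h(0)=0$. For small $\varepsilon>0$, however, $h(\varepsilon,-\varepsilon)-h(0)$ equals $2\varepsilon$ rather than $3\varepsilon$. The hypothesis $k\ge1$ cannot be dropped from (9).

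## 8. SUMMARY

For increasing Riemann data and a piecewise linear, possibly non-convex flux, the sensitivity formulas of [6] follow from the representation (12) and the linear equation (14) for the shift of the front. If the solution has at least two fronts, the effects of the two states add up exactly for small perturbations. The first-order expansion then has error $o(\|\delta\|)$ for $g\in C^1$, and error $O(\|\delta\|^2)$ if $g'$ is Lipschitz continuous near the two states.
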